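# A Tight Polynomial-Time Approximation for Sum of Radii Clustering with Mergeable Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-min-sum-of-radii problem (k-MSR) asks for a partition of a finite metric space into at most k clusters of minimum total radius. We consider it under a mergeable constraint, that is, a condition on clusters that is preserved by disjoint unions. Bandyapadhyay and Chen obtained a $(4+\epsilon)$-approximation in time fixed-parameter tractable (FPT) in k. The best factor known, also in FPT time, is the $2+\epsilon$ of Grandoni, Gupta, and Yadav.

We give a randomized $(\frac43+\epsilon)$-approximation for every mergeable constraint. Its runtime is $n^{O(\epsilon^{-3}\log(1/\epsilon))}$, which is polynomial for constant $\epsilon$ and arbitrary k. The same factor is achieved deterministically in FPT time. The constant $\frac43$ is optimal unless P = NP, already for $k=2$. For constraints that allow efficient assignment of points to constantly many balls, such as fair representation of any number of disjoint groups, the algorithm becomes a polynomial-time approximation scheme.

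**Keywords and phrases** sum-of-radii clustering, mergeable constraints, fair clustering, approximation algorithm

## 1 Introduction

An instance of *k-min-sum-of-radii* clustering (k-MSR) consists of n points in a metric space and an integer k. The points must be divided into at most k clusters, and a cluster costs the radius of the smallest ball that contains it and is centered at an input point. Unlike k-center, this objective charges for every cluster, so it is less inclined to split a natural group of points. The problem is NP-hard [17].

Applications often impose a condition on each cluster. Such a constraint is *mergeable* if the union of two disjoint clusters that satisfy it satisfies it too. Lower bounds on cluster sizes are mergeable. So are many of the fairness constraints that grew out of the work of Chierichetti et al. [10], which control the share of each demographic group in each cluster [8].

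Constraints change the nature of the problem. Without them it is enough to cover the points by balls. With them, each point lying in several balls must be assigned correctly, and one wrong assignment can make a solution infeasible. The published algorithms for general mergeable constraints deal with this by spending time exponential in k. It is natural to ask what the best possible factor is, and whether that time is needed.

### 1.1 Our Contributions

We answer both questions. Our main algorithm accesses the constraint only by testing whether a given set satisfies it, and each test counts as one step.

▶ **Theorem 1.** *For every $\epsilon\in(0,\frac13]$, k-MSR under any mergeable constraint has a randomized $(\frac43+\epsilon)$-approximation algorithm with runtime $n^{O(\epsilon^{-3}\log(1/\epsilon))}$. It also has a deterministic one with runtime $2^{O(k\log^2(k/\epsilon))}\,n^{O(\epsilon^{-3}\log(1/\epsilon))}$.*

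Our randomized algorithms always return a feasible clustering, and they meet the stated factor with probability at least $1-2^{-n}$.

Theorem 1 improves the FPT factors $4+\epsilon$ of Bandyapadhyay and Chen [3], $\frac83+\epsilon$ of Gadekar [15], and $2+\epsilon$ of Grandoni, Gupta, and Yadav [18]. Its first part also removes the exponential dependence on k. Unlike in [3, 18], our exponent of n depends on $\epsilon$. Any one fixed $\epsilon\le\frac13$, however, gives polynomial time and a factor below 2.

The factor drops further if the constraint is *assignable*, meaning that points can be feasibly assigned to a constant number of given balls in polynomial time (Definition 21).

▶ **Theorem 2.** *k-MSR under any assignable mergeable constraint has a randomized polynomial-time approximation scheme (PTAS). In particular, Fair Representational Clustering with any number of disjoint groups has a randomized $(1+\epsilon)$-approximation with runtime $n^{(1/\epsilon)^{O(1/\epsilon)}}$.*

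Without such an assumption, the factor in Theorem 1 is tight for both polynomial and FPT time.

▶ **Theorem 3.** *There is a mergeable constraint, testable in polynomial time, under which approximating 2-MSR within any factor below $\frac43$ is NP-hard. Moreover, an algorithm that achieves such a factor with constant probability for all mergeable constraints, accessing them only through tests, needs $\Omega(2^n)$ tests.*

### 1.2 Related Work

For unconstrained k-MSR, constant-factor approximations were given in [9, 14, 7], and a quasi-polynomial-time scheme in [17]. Grandoni, Gupta, and Yadav found an FPT approximation scheme [18] and then a randomized PTAS [19]. Feng et al. [13] gave a faster, deterministic PTAS that also permits outliers. Both PTASs let several subproblems share or duplicate an optimal ball. This produces a cover, but not an assignment that satisfies a constraint.

Under mergeable constraints, approximation schemes were known for small k in Euclidean and doubling metrics [11, 4]. In general metrics, Carta et al. [8] obtained an FPT $(6+\epsilon)$-approximation, which was followed by the improvements above [3, 15, 18]. Gadekar [15] also reaches $2+\epsilon$ given an assignment subroutine. Polynomial-time constant factors are known for particular constraints, including lower bounds [7] and pairwise fairness with two groups [2].

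We use several earlier ideas.

- Cutting at a radius that splits no optimal cluster, and rounding the metric beforehand, come from [18]; see also [19].
- Exponentially distributed radii go back to Bartal [5], rates that depend on local growth to Abraham, Bartal, and Neiman [1], and the telescoping of growth over scales to Fakcharoenphol, Rao, and Talwar [12].
- Feng et al. [13] carve around points of maximum local density and charge skipped radii to the optimal balls that are then reached. Lemma 9 is a continuous form of this charging.
- The factor $\frac43$ for merging a connected family of balls is due to Bandyapadhyay and Chen [3, Lemma 11]. Lemma 16 extends it to approximately connected families.

The main new ingredients are the skeletons of Section 3.2, which let us avoid splitting any optimal cluster, and the truncation argument of Section 3.4.

**Roadmap.** Section 2 sets up notation. Sections 3, 4, and 5 prove Theorems 1, 2, and 3, respectively.

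## 2 Preliminaries

Let $(P,d)$ be a metric space with $n\ge2$ points, and let $k\le n$. We write $B(c,r)=\{p\in P: d(c,p)\le r\}$ and $\mathrm{rad}(S)=\min_{c\in P}\max_{p\in S}d(c,p)$, with $\mathrm{rad}(\emptyset)=0$.

A *mergeable constraint* is a family $\mathcal F$ of nonempty subsets of P that is closed under disjoint unions. A *feasible clustering* is a partition of P into at most k members of $\mathcal F$. Its *cost* is the sum of their radii, and OPT is the minimum cost. Requiring distinct centers changes nothing, as clusters with a common center can be merged. A feasible clustering exists exactly when $P\in\mathcal F$, which we assume. We also assume $\epsilon\ge1/n$, since otherwise all partitions can be tried in $n^{O(1/\epsilon)}$ time.

▶ **Lemma 4.** *Let N be the least power of two exceeding $4k^2/\epsilon$, and let $\alpha\le2$. To obtain an $\alpha(1+\epsilon)$-approximation, it suffices to run an $\alpha$-approximation on at most $n^2$ instances whose nonzero distances lie in $\{1,\dots,N\}$.*

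**Proof.** If OPT = 0, the partition into singletons is feasible, and we test this directly. Otherwise, try every positive distance as the largest radius $r^*$ of an optimal clustering. Put $\rho=\epsilon r^*/k$ and $d'=\min\{\lceil d/\rho\rceil,N\}$, which is a metric. For the correct $r^*$, the optimum under $d'$ is at most $\mathrm{OPT}/\rho+k\le(1+\epsilon)\mathrm{OPT}/\rho\le2k^2/\epsilon$. An $\alpha$-approximate clustering under $d'$ thus costs less than N and uses no truncated distance. Its cost under d is at most $\rho$ times its cost under $d'$. ◀

From now on the distances are of this form. The *scales* are the numbers $N,N/2,\dots,1,\frac12$. There are $O(\log n)$ of them.

For the analysis, fix an optimal clustering with clusters $C_1,C_2,\dots$, centers $c_j$, and radii $r_j$. Fix also a point $y_j\in C_j$ for each j. For an index set J, let $r(J)=\sum_{j\in J}r_j$. A set A is *whole* if it is a union of optimal clusters. In that case $J(A)$ is the set of their indices and $\mu(A)=r(J(A))$. Mergeability immediately gives the following.

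▶ **Observation 5.** *Every partition of P into nonempty whole sets is a feasible clustering.*

The *shadow* of $C_j$ from a point z is the interval
$$I_j(z)=\Big[\min_{p\in C_j}d(z,p),\ \max_{p\in C_j}d(z,p)\Big).$$
Its length is at most $2r_j$. The ball $B(z,t)$ *cuts* $C_j$, that is, meets it without containing it, exactly when $t\in I_j(z)$. If $I_j(z)$ contains some $t'\le t$, then $B(z,t)$ meets $C_j$.

▶ **Observation 6.** *Consider a random process with a bounded number of steps, in which step i produces a number $\xi_i\ge0$. Let $\theta_1,\theta_2,\ldots\in[0,1]$ be constants. Suppose that $\mathbb E[\xi_i\mid\text{history}]\ge\theta_i$ whenever step i takes place and $\xi_1,\dots,\xi_{i-1}>0$. Then $\mathbb E[\prod_i\xi_i]\ge\prod_i\theta_i$.*

**Proof.** Set $\xi_i=1$ after the process stops. Conditioning on the first $i-1$ steps gives $\mathbb E[\xi_1\cdots\xi_i]\ge\theta_i\,\mathbb E[\xi_1\cdots\xi_{i-1}]$. ◀

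## 3 A Polynomial-Time $(\frac43+\epsilon)$-approximation Algorithm

We partition P recursively, aiming never to split an optimal cluster. The argument has four parts.

1. At scale $\Delta$, we remove small balls with random radii. This works wherever the shadows leave gaps.
2. Where they leave almost none, we remove a union of balls that follows the obstructing clusters. We call the resulting structure a skeleton.
3. A set A with a skeleton has radius at most about $\frac43\mu(A)$, so it can serve as a cluster of the output.
4. We cannot recognize a successful partition, so we recurse on many samples. A budget limits their number, and where it runs out we take the current set as one cluster.

Throughout, $q\ge96$ is an integer. At scale $\Delta$ we write
$$\eta=\Delta/q,\qquad\gamma=\Delta/q^2.$$

### 3.1 Carving a Set

Algorithm 1 samples a partition of a set S. It uses
$$X=\{x\in P:d(x,S)\le2\Delta\},\qquad a_i=(i+1)^{-2},\qquad\lambda_i=2\ln(i+1)/\gamma.$$
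Note that $e^{-\lambda_i\gamma}=a_i$ and $\prod_{i\ge1}(1-a_i)=\frac12$.

> **Algorithm 1** Carve$(S,\Delta,\text{mode})$
>
> **Input:** A set S with $\mathrm{rad}(S)\le\Delta$, and a mode, *plain* or *full*.
> **Output:** A partition $A_1,A_2,\dots$ of S.
>
> Set $U\leftarrow S$. For $i=1,2,\dots$, while $U\neq\emptyset$, perform step i:
>
> 1. Let $x_i\in U$ maximize $|B(x_i,\gamma/2)|$, with ties broken by a fixed order.
> 2. In full mode, make this a *tree step* with probability $a_i$. In all other cases it is a *ball step*.
> 3. In a ball step, draw $s_i$ from the exponential distribution of rate $\lambda_i$, conditioned on $s_i\le\gamma$ if the mode is plain. Let $A_i=U\cap B(x_i,\gamma+s_i)$.
> 4. In a tree step, generate balls one at a time. The first center is $x_i$, later centers are uniform in X, and all radii are uniform in $[\gamma,\gamma+2\Delta]$. After each ball, stop with probability $\frac12$. Always stop after $n+1$ balls. Let $A_i$ be the set of points of U in these balls.
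> 5. Set $U\leftarrow U\setminus A_i$.

Step i removes all of $U\cap B(x_i,\gamma)$, so there are at most n steps. To measure how hard it is to keep a cluster intact, define
$$g_\Delta(p)=\ln\frac{|B(p,8\Delta)|}{|B(p,\gamma/2)|},\qquad\ell_j(\Delta)=\ln q+g_\Delta(c_j)+g_\Delta(y_j).$$

▶ **Observation 7.** *For each j, the sum of $\ell_j(\Delta)$ over all scales is $O(\log q\log n)$.*

**Proof.** With $h=\lceil\log_2(16q^2)\rceil$, we have $g_\Delta(p)\le\ln|B(p,8\Delta)|-\ln|B(p,8\Delta/2^h)|$. These differences telescope to at most $h\ln n$. The term $\ln q$ occurs $O(\log n)$ times. ◀

Until the end of Section 3.2, fix a scale $\Delta$ and a whole set S with $\mathrm{rad}(S)\le\Delta$ and $\mu(S)\le\Delta$. Write $\ell_j=\ell_j(\Delta)$ and
$$W=\frac1\Delta\sum_{j\in J(S)}r_j\ell_j.$$
For whole sets $A\subseteq S$, define the additive weights
$$\omega(A)=\frac4\gamma\sum_{j\in J(A)}r_j\ell_j,\qquad\psi(A)=16q^2W\,\frac{\mu(A)}\Delta.$$
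Then $\omega(S)=4q^2W$ and $\psi(S)\le16q^2W$.

▶ **Observation 8.** *Let $j\in J(S)$.*

*(a) If $C_j\subseteq U$ at the start of step i, then $\ln(i+1)\le\ell_j$.*

*(b) A uniform point of X lies in $B(c_j,\gamma)$ with probability at least $e^{-g_\Delta(c_j)}$.*

**Proof.** The set S has diameter at most $2\Delta$, and $r_j\le\Delta$. Hence $X\subseteq B(y_j,4\Delta)$ and $B(c_j,\gamma)\subseteq X\subseteq B(c_j,5\Delta)$. This gives (b).

For (a), the points $x_1,\dots,x_i$ are more than $\gamma$ apart. Their balls of radius $\gamma/2$ are therefore disjoint subsets of X. Each has at least $|B(y_j,\gamma/2)|$ points, because $y_j$ was available when its center was chosen. So $i\le e^{g_\Delta(y_j)}$, and $i+1\le qi\le e^{\ell_j}$. ◀

Suppose that U is whole at the start of step i. Let $\Phi$ be the set of $t\ge\gamma$ that lie in no shadow $I_j(x_i)$ with $j\in J(U)$, and let $f(t)$ be the length of $\Phi\cap[\gamma,t]$. For $t\ge\gamma$, the set $A(t)=U\cap B(x_i,t)$ is whole exactly when $t\in\Phi$. The next lemma says that the probability lost in passing over shadows is made up for by the weight removed.

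▶ **Lemma 9.** *Let $t=\gamma+s$, where s is exponential with rate $\lambda_i$. For every $t^*\in[\gamma,\infty]$,*
$$\mathbb E\big[\mathbf 1\{t\in\Phi,\ t\le t^*\}\,e^{\omega(A(t))}\big]\ge1-e^{-\lambda_if(t^*)}.$$

**Proof.** Let $t\in\Phi$. Every number in $[\gamma,t]\setminus\Phi$ lies in the shadow of a cluster that meets $A(t)$, and hence is contained in $A(t)$. Thus $t-\gamma\le f(t)+2\mu(A(t))$. Observation 8(a) gives $2\lambda_i\mu(A(t))\le\omega(A(t))$. The expectation is therefore
$$\int_{\Phi\cap[\gamma,t^*]}\lambda_ie^{-\lambda_i(t-\gamma)+\omega(A(t))}\,dt\ \ge\int_{\Phi\cap[\gamma,t^*]}\lambda_ie^{-\lambda_if(t)}\,dt=1-e^{-\lambda_if(t^*)}.$$
The equality holds because $f'=\mathbf 1_\Phi$ except at finitely many points. ◀

▶ **Lemma 10.** *In plain mode, all parts have radius at most $\Delta/2$. With probability at least $1-8q^2W$, they are all whole.*

**Proof.** The radii are at most $2\gamma\le\Delta/2$. Draw $s_1,\dots,s_n$ independently and without conditioning, and run the ball steps with these values. Let $\xi_i=e^{\omega(A_i)}$ if $A_i$ is whole, and $\xi_i=0$ otherwise. Lemma 9 with $t^*=\infty$ and Observation 6 give
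$$\Pr[\text{all parts are whole}]\cdot e^{\omega(S)}\ge1.$$
So some part fails to be whole with probability at most $1-e^{-4q^2W}\le4q^2W$. Plain mode is this experiment conditioned on $s_i\le\gamma$ for all i. That event has probability at least $\frac12$, so conditioning at most doubles the failure probability. ◀

### 3.2 Growing a Skeleton

A ball step is of little use when shadows cover almost all small radii. We show that a tree step can then remove a whole set with the following structure.

▶ **Definition 11** (Skeleton). *A skeleton of a whole set A at scale $\Delta$ is a rooted tree whose non-root nodes are distinct indices from $J(A)$. The root is named 0 and has a point $c_0\in P$, with $r_0=0$ and $C_0=\emptyset$. The tree comes with a partition of $J(A)$ into possibly empty sets $T_v$, one for each node v, such that the nodes in $T_v$ are exactly the children of v. We require:*

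*(S1) If $j\in T_v$ is not a node, then $C_j\subseteq B(c_v,r_v+3\eta)$.*

*(S2) Each child w of v has a point $p_w\in C_w$ with $d(c_v,p_w)\le r_v+e_w$, where*
$$e_w=\min\{3\eta,\ 3\gamma+2r(T_v\setminus\{w\})\}.$$

*(S3) At most $4q$ nodes have children.*

Procedure 2 builds a skeleton. It refers to the optimal clustering and appears only in the analysis.

> **Procedure 2** Grow-Skeleton$(U,x)$
>
> **Input:** A whole set $U\subseteq S$ and a point $x\in U$.
> **Output:** The set $A=U\cap\bigcup_vB(z_v,t_v)$.
>
> Set $J\leftarrow J(U)$ and $c_0\leftarrow x$, and put the root in a queue. While the queue is nonempty, remove a node v and do the following.
>
> 1. Choose any $z_v\in B(c_v,\gamma)$, except that $z_0=x$. Call t *free* if it lies in no shadow $I_j(z_v)$ with $j\in J$. The *window* of v is $[r_v+\gamma,\ r_v+\gamma+2\eta]$.
> 2. If the free part of the window has length at least $\gamma$, choose any free $t_v$ in the window.
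> 3. Otherwise call v *blocked*, and choose any $t_v$ in the upper half of the window with $\sum_{j\in J:\,t_v\in I_j(z_v)}\ell_j\le4qW$.
> 4. Let $T_v=\{j\in J:B(z_v,t_v)\text{ meets }C_j\}$, and set $J\leftarrow J\setminus T_v$.
> 5. Each $j\in T_v$ whose cluster is cut by $B(z_v,t_v)$ becomes a child of v and enters the queue.

▶ **Lemma 12.** *The following hold for all permitted choices in Procedure 2.*

*(a) The permitted values of each $t_v$ form a subset of $[\gamma,\gamma+2\Delta]$ of length at least $\gamma$.*

*(b) The output A is whole, and the tree is a skeleton of A at scale $\Delta$.*

*(c) The non-root nodes w satisfy $\sum_w\ell_w\le\psi(A)$.*

*(d) If the root is blocked, then $\ell_j\le\psi(A)$ for some $j\in J(U)$.*

**Proof.** (a) The window lies in $[\gamma,\gamma+2\Delta]$ because $r_v\le\Delta$. The length bound needs proof only when v is blocked. The sum in Line 3, averaged over the upper half of the window, is at most $\sum_{j\in J}2r_j\ell_j/\eta\le2qW$. By Markov's inequality, the permitted values have length at least $\eta/2\ge\gamma$.

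(b) A cluster whose index stays in J until the end meets none of the balls. If $j\in T_v$ is not a node, then $C_j\subseteq B(z_v,t_v)$. If $j\in T_v$ is a node, then $C_j\subseteq B(z_j,t_j)$, since $t_j\ge r_j+\gamma$. So A is whole, and the sets $T_v$ partition $J(A)$. Property (S1) follows from
$$B(z_v,t_v)\subseteq B(c_v,r_v+2\gamma+2\eta)\subseteq B(c_v,r_v+3\eta).\tag{1}$$

For (S2), let w be a child of v. Only blocked nodes have children, so v is blocked. Let $p_w$ be a point of $C_w$ nearest to $z_v$. By (1), $d(c_v,p_w)\le r_v+3\eta$. The possibly empty interval $[r_v+\gamma,\ d(z_v,p_w))$ lies in the window, below $t_v$, and is disjoint from $I_w(z_v)$. Apart from a free part of length less than $\gamma$, it is thus covered by shadows with indices in $T_v\setminus\{w\}$. Hence $d(z_v,p_w)\le r_v+2\gamma+2r(T_v\setminus\{w\})$. Adding $d(c_v,z_v)\le\gamma$ proves (S2).

Similarly, if v is blocked, the shadows with indices in $T_v$ cover the lower half of the window up to length $\gamma$. So $2r(T_v)\ge\eta-\gamma$, and $r(T_v)\ge\eta/4$. The sets $T_v$ are disjoint, so the number $\sigma$ of blocked nodes satisfies
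$$\sigma\le4q\,\mu(A)/\Delta\le4q.\tag{2}$$
This proves (S3).

(c) By Line 3 and (2), $\sum_w\ell_w\le4qW\sigma\le\psi(A)$.

(d) We have $r(T_0)\ge\eta/4$ and $\sum_{j\in T_0}r_j\ell_j\le W\Delta$. Some $j\in T_0$ therefore has $\ell_j\le4qW\le4qW\sigma\le\psi(A)$. ◀

Call step i of Algorithm 1 *faithful* if it is a tree step whose sequence of balls is that of a complete run of Grow-Skeleton$(U,x_i)$.

▶ **Lemma 13.** *In full mode, suppose that U is whole at the start of step i and that $f(\gamma+2\eta)<\gamma$. Then, over the randomness of this step,*
$$\mathbb E\big[\mathbf 1\{\text{step }i\text{ is faithful}\}\,e^{8\psi(A_i)}\big]\ge1.$$

**Proof.** The assumption on f says that the root is blocked. Reveal the balls one at a time. As long as they agree with Procedure 2, the history determines the next node v. We say that v is *matched* if its center and radius are permitted and the subsequent decision to stop or continue is correct. For the root, we also require that a tree step is chosen.

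Given a permitted center, the radius is permitted with probability at least $\gamma/(2\Delta)=1/(2q^2)$, by Lemma 12(a). The decision is correct with probability at least $\frac12$, as there are at most $n+1$ nodes. Using Observation 8(b), the conditional probability of matching v is at least $\pi_v$, where
$$\pi_0=\frac{a_i}{4q^2},\qquad\pi_w=\frac{e^{-g_\Delta(c_w)}}{4q^2}\quad(w\ne0).$$
Observation 6, applied to the numbers $\mathbf 1\{v\text{ is matched}\}/\pi_v$, gives
$$\mathbb E\Big[\mathbf 1\{\text{step }i\text{ is faithful}\}\prod_v\pi_v^{-1}\Big]\ge1.$$

Consider a faithful step. Since $4q^2\le q^3$, we have $\pi_w^{-1}\le e^{3\ell_w}$ for $w\ne0$. By Observation 8(a), $\pi_0^{-1}\le(i+1)^2q^3\le e^{5\ell_j}$ for every $j\in J(U)$. Parts (c) and (d) of Lemma 12 now give $\prod_v\pi_v^{-1}\le e^{3\psi(A_i)+5\psi(A_i)}$. ◀

A partition of S is *good* if every part is whole and either has radius at most $\Delta/2$ or has a skeleton at scale $\Delta$.

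▶ **Lemma 14.** *In full mode, the output is good with probability at least $\frac14e^{-132q^2W}$.*

**Proof.** Suppose that U is whole at the start of step i. We define success of this step in two cases.

- If $f(\gamma+2\eta)\ge\gamma$, the step *succeeds* if it is a ball step whose radius lies in $\Phi\cap[\gamma,\gamma+2\eta]$.
- Otherwise, it *succeeds* if it is faithful.

If all steps succeed, the output is good, by Lemma 12(b) and because $\gamma+2\eta\le\Delta/2$.

Let $\xi_i=e^{\omega(A_i)+8\psi(A_i)}$ if step i succeeds, and $\xi_i=0$ otherwise. In the first case, Lemma 9 shows that the conditional expectation of $\xi_i$ is at least $(1-a_i)(1-e^{-\lambda_i\gamma})=(1-a_i)^2$. In the second case it is at least 1, by Lemma 13. Observation 6 gives
$$\Pr[\text{all steps succeed}]\cdot e^{\omega(S)+8\psi(S)}\ge\tfrac14.$$
Finally, $\omega(S)+8\psi(S)\le132q^2W$. ◀

▶ **Corollary 15.** *Run Algorithm 1 on $(S,\Delta)$ repeatedly and independently, in plain mode the first time and in full mode afterwards. Let $\nu$ be the index of the first good output. Then $\mathbb E[\ln\nu]\le145q^2W$.*

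**Proof.** Lemma 10 gives $\Pr[\nu>1]\le\min\{1,8q^2W\}$. Lemma 14 gives $\mathbb E[\nu\mid\nu>1]\le1+4e^{132q^2W}$. By Jensen's inequality,
$$\mathbb E[\ln\nu]\le\min\{1,8q^2W\}\,(\ln5+132q^2W)\le(8\ln5+132)\,q^2W.\qquad◀$$

The plain run ensures that this bound has no additive constant. That matters because $\Delta$ can be much larger than $\mu(S)$.

### 3.3 Merging the Clusters of a Skeleton

We now bound the radius of a set A with a skeleton. In preparation for Section 4, we treat any *subtree* Z, that is, any nonempty connected set of nodes.

Let $A_Z$ be the union of the clusters $C_v$ with $v\in Z$ and of the clusters $C_j$ for which j is not a node and lies in some $T_v$ with $v\in Z$. Let $\mathrm{out}(Z)$ be the number of nodes outside Z whose parent is in Z. Put
$$\mu^+(Z)=\mu(A_Z)+2\eta\cdot\mathrm{out}(Z).$$
If Z is the entire skeleton, then $A_Z=A$ and $\mu^+(Z)=\mu(A)$.

▶ **Lemma 16.** *Every subtree Z satisfies:*

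*(a) $\mathrm{rad}(A_Z)\le\frac43\mu^+(Z)+16\eta$;*

*(b) $\mathrm{rad}(A_Z)\le\mu^+(Z)+\frac12\max_{v\in Z}r_v+14\eta$;*

*(c) $A_Z\subseteq B(c_v,\ 2\mu^+(Z)-r_v+21\eta)$ for each $v\in Z$.*

**Proof.** We build a weighted tree G as follows.

- For each $v\in Z$, take a vertex $c_v$ with two pendant edges of length $r_v$.
- For each $w\in Z$ with parent $v\in Z$, take a vertex $p_w$. Join it to $c_v$ by an edge of length $r_v+e_w$, and to $c_w$ by an edge of length $r_w$.

These vertices are formally distinct even if they represent the same point. By (S2), distances in G between the vertices $c_v$ and $p_w$ are upper bounds on the distances in P.

Let $\mathrm{ecc}(u)$ be the largest distance in G from u. By (S1), each point of $A_Z$ is within $r_v+3\eta$ of $c_v$ for some $v\in Z$. Because of the pendant edges, every non-leaf vertex u therefore satisfies
$$A_Z\subseteq B(u,\ \mathrm{ecc}(u)+3\eta).\tag{3}$$

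*The diameter $\Lambda$ of G.* Take a longest leaf-to-leaf path. It follows a path Q in Z. Its length is $2\sum_{v\in Q}r_v$ plus the sum of $e_w$ over the parent–child pairs $(v,w)$ on Q.

The node of Q nearest the root is the parent in at most two pairs, and every other node is the parent in at most one. We use $e_w\le3\eta$ when v is this top node or has a child outside Z. There are at most $2+\mathrm{out}(Z)$ such pairs.

For the remaining pairs we use $e_w\le3\gamma+2r(T_v\setminus\{w\})$. By (S3), there are at most $4q$ of them. Their sets $T_v\setminus\{w\}$ are disjoint, lie in $J(A_Z)$, and contain no node of Q. So no radius is charged twice, and
$$\Lambda\le2\mu(A_Z)+3\eta(2+\mathrm{out}(Z))+12q\gamma\le2\mu^+(Z)+18\eta.\tag{4}$$

*Choosing a center.* Any path starting at $c_v$ can be prolonged by one of the pendant edges at $c_v$. Hence
$$\mathrm{ecc}(c_v)\le\Lambda-r_v.\tag{5}$$
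Together with (3) and (4), this proves (c).

If $Z=\{v\}$, then $\mathrm{ecc}(c_v)=r_v\le\mu^+(Z)$, and (a) and (b) follow from (3). Otherwise, view the edges as segments and let o be the midpoint of a longest leaf-to-leaf path. Every vertex is within $\Lambda/2$ of o. Pendant edges have length at most $\Lambda/2$, so o lies on a non-pendant edge, possibly at an endpoint. This edge has an endpoint $c_v$ and length at most $r_v+3\eta$. Its endpoint u nearer to o satisfies
$$\mathrm{ecc}(u)\le\tfrac12\Lambda+\tfrac12r_v+\tfrac32\eta.\tag{6}$$
With (3) and (4), this proves (b). Finally, (5) and (6) give
$$\min\{\mathrm{ecc}(u),\mathrm{ecc}(c_v)\}\le\tfrac23\,\mathrm{ecc}(u)+\tfrac13\,\mathrm{ecc}(c_v)\le\tfrac23\Lambda+\eta.$$
With (3) and (4), this proves (a). ◀

▶ **Corollary 17.** *If A has a skeleton at scale $\Delta$ and $\mathrm{rad}(A)>\Delta/2$, then $\mu(A)\ge\Delta/4$ and $\mathrm{rad}(A)\le(\frac43+\frac{64}q)\mu(A)$.*

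**Proof.** By Lemma 16(a), $\Delta/2<\mathrm{rad}(A)\le\frac43\mu(A)+16\Delta/q$. Since $q\ge96$, this gives $\mu(A)\ge\Delta/4$. Then $16\Delta/q\le64\mu(A)/q$. ◀

### 3.4 The Algorithm and its Analysis

Algorithm 3 carries a budget b, and it explores its i-th sample with budget $b/i$.

> **Algorithm 3** Solve$(S,\Delta,b)$
>
> **Input:** A nonempty set $S\subseteq P$, a scale $\Delta$, and a budget $b\ge1$.
> **Output:** For each $\kappa\le k$, at most one partition of S into $\kappa$ members of $\mathcal F$.
>
> 1. If $S\in\mathcal F$, record the partition $\{S\}$.
> 2. If $\Delta\ge1$ and $\mathrm{rad}(S)\le\Delta$, then for $i=1,\dots,\lfloor b\rfloor$:
>    - Run Carve on $(S,\Delta)$, in plain mode if $i=1$ and in full mode otherwise.
>    - Call Solve$(A,\Delta/2,b/i)$ for each resulting part A.
>    - For each $\kappa\le k$, record the cheapest combination, if any, of one returned partition per part that has $\kappa$ clusters in total.
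> 3. For each $\kappa$, return the cheapest recorded partition with $\kappa$ clusters.

The combinations are computed by the usual knapsack dynamic program over the parts. We set $q=\lceil64/\epsilon\rceil$ and
$$L=c\,\epsilon^{-1}q^2\log q\log n,$$
where c is a sufficiently large absolute constant. The output is the cheapest partition returned by Solve$(P,N,e^L)$. It exists because $P\in\mathcal F$, and it is always feasible.

▶ **Lemma 18.** *With probability at least $\frac12$, the output costs at most $(\frac43+2\epsilon)\mathrm{OPT}$.*

**Proof.** Imagine the recursion with an unlimited budget and independent randomness in every run of Carve. The actual execution is a part of it. Within the unlimited recursion we select a *reference tree* of calls $u=(S_u,\Delta_u)$, all with $S_u$ whole.

The root is $(P,N)$. A call u is *internal* if
$$\mu(S_u)<\mathrm{rad}(S_u)\le\Delta_u,$$
and it is a *leaf* otherwise. An internal call has $\Delta_u\ge1$, since radii are integers. Let $\nu_u$ be the index of its first good partition, which exists almost surely by Lemma 14. The children of u are the calls on the parts of that partition.

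*The leaves.* A leaf has $\mathrm{rad}(S_u)\le\mu(S_u)$ or $\mathrm{rad}(S_u)>\Delta_u$. In the second case u is not the root, and $S_u$ has a skeleton at scale $2\Delta_u$, because it belongs to a good partition. By Corollary 17, in both cases
$$\mathrm{rad}(S_u)\le(\tfrac43+\epsilon)\mu(S_u).\tag{7}$$

*The internal calls.* Let $Y=\sum_{u\text{ internal}}\Delta_u\ln\nu_u$. Condition on the reference calls at some scale $\Delta$. Their own samples are independent of this conditioning. So Corollary 15 gives, for each internal one,
$$\mathbb E[\Delta\ln\nu_u]\le145q^2\sum_{j\in J(S_u)}r_j\ell_j(\Delta).$$
The sets $S_u$ at one scale are disjoint. By Observation 7 and the choice of c,
$$\mathbb E[Y]\le145q^2\sum_jr_j\sum_\Delta\ell_j(\Delta)\le\tfrac12\epsilon L\cdot\mathrm{OPT}.$$
With probability at least $\frac12$ we thus have $Y\le\epsilon L\cdot\mathrm{OPT}$. Assume that this holds.

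*Truncation.* Let $h_u$ be the sum of $\ln\nu_{u'}$ over the proper ancestors $u'$ of u. By induction on depth, every reference call with $h_u\le L$ is made by the actual execution, with budget $e^{L-h_u}$.

For $\theta\in[0,L]$, let $K_\theta$ be the set of internal calls with $h_u\le\theta<h_u+\ln\nu_u$. Then
$$\int_0^L\sum_{u\in K_\theta}\Delta_u\,d\theta\le Y.$$
Hence we can fix $\theta$ with $\sum_{u\in K_\theta}\Delta_u\le\epsilon\,\mathrm{OPT}$.

Select the calls in $K_\theta$ and the leaves with $h_u\le\theta$. Every root-to-leaf path contains exactly one selected call. The selected sets therefore partition P, and by Observation 5 they form a feasible clustering. By (7), the selected leaves cost at most $(\frac43+\epsilon)\mathrm{OPT}$. The calls in $K_\theta$ cost at most $\epsilon\,\mathrm{OPT}$, since $\mathrm{rad}(S_u)\le\Delta_u$ for internal u.

Each selected call is actually made, and it records its set in Line 1. By induction towards the root, each ancestor returns a partition with as many clusters as there are selected calls below it, and of no larger cost. The lemma follows. ◀

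▶ **Lemma 19.** *Solve$(P,N,e^L)$ runs in $e^{2L}n^{O(1)}$ time.*

**Proof.** A call at depth h is reached through a sequence of sample indices with $i_1\cdots i_h\le e^L$. The number of such sequences is at most
$$\sum_{i_1,\dots,i_h\ge1}\Big(\frac{e^L}{i_1\cdots i_h}\Big)^2=e^{2L}\Big(\frac{\pi^2}6\Big)^h\le e^{2L}2^h.$$
Calls with the same sequence have disjoint sets, so there are at most n of them. Since $h\le1+\log_2N$, there are $O(nNe^{2L})$ calls. Each iteration of Line 2 makes at least one call and does polynomial work besides. ◀

Only the integer parts of the random radii, capped at N, affect the algorithm. These finite distributions can be sampled with enough precision to keep the success probability above $\frac13$. Taking the best of $2n$ executions raises it to at least $1-2^{-n}$. It remains to remove the randomness in FPT time.

▶ **Lemma 20.** *The cost bound of Lemma 18 can be achieved deterministically in $2^{O(k\log^2(k/\epsilon))}e^{O(L)}n^{O(1)}$ time.*

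**Proof.** We replace the i-th sample of a call $(S,\Delta)$ by an explicit list of partitions.

First choose points $u_1,u_2,\dots$ greedily from $\{x:d(x,S)\le\Delta\}$. Each maximizes $|B(x,\gamma/2)|$ among the points farther than $\gamma$ from all earlier ones, and we stop when no such point remains.

Next give a finite sequence $(\iota_1,\dots,\iota_m)$ of positive integers the *weight* $\prod_s(q\iota_s)$. The empty sequence has weight 1. The inverse squares of all weights sum to $\sum_{m\ge0}(\pi^2/(6q^2))^m\le2$. So at most $2y^2$ sequences have weight at most y. Order the sequences by weight. The first i can be generated in time polynomial in i with a priority queue, by appending a 1 or incrementing the last entry.

Let $(\iota_1,\dots,\iota_m)$ be the i-th sequence. The i-th list is empty if $m>k$ or some $u_{\iota_s}$ does not exist. Otherwise it consists of all partitions obtained from at most k steps of the loop of Algorithm 1, as follows. Each step uses a ball around the point chosen in Line 1, together with balls around the next zero or more of $u_{\iota_1},\dots,u_{\iota_m}$. All radii lie in $\{0,\dots,N\}$. At most $2k$ balls are used, so the list has $N^{O(k)}$ members. Solve processes each of them with budget $b/i$. This multiplies the number of calls by at most $(N^{O(k)})^{1+\log_2N}=2^{O(k\log^2(k/\epsilon))}$.

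Now let S be whole with $\mu(S),\mathrm{rad}(S)\le\Delta$. For $j\in J(S)$, let $u_{\iota(j)}$ be the first greedy point within $\gamma$ of $c_j$. The packing argument of Observation 8(a), applied to $c_j$, gives $\iota(j)\le e^{g_\Delta(c_j)}$. So $q\iota(j)\le e^{\ell_j}$.

Consider a run of Algorithm 1 in which every step succeeds, in the sense of Lemma 14, and every non-root node w uses $z_w=u_{\iota(w)}$. Such a run exists by Lemma 12(a). Its output is good, and it has at most k steps and at most k non-root nodes. By Lemma 12(c), its sequence of indices $\iota(w)$ has weight $y\le e^{\psi(S)}\le e^{16q^2W}$.

If this sequence is empty, the partition is in the first list. Otherwise $y\ge2$, and it is in a list of index at most $2y^2\le y^3$. So the first list containing a good partition has an index $\nu$ with $\ln\nu\le48q^2W$. With this in place of Corollary 15, the proof of Lemma 18 applies with certainty. ◀

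Since $e^L=n^{O(\epsilon^{-3}\log(1/\epsilon))}$, Lemmas 4, 18, 19, and 20 prove Theorem 1 after $\epsilon$ is divided by a constant.

## 4 A PTAS for Assignable Constraints

▶ **Definition 21** (Assignable constraint). *A constraint $\mathcal F$ is assignable if, for each fixed m, the following problem can be solved in polynomial time. Given $S\subseteq P$ and balls $B_1,\dots,B_m$, find a partition of S into sets $S_1,\dots,S_m\in\mathcal F$ with $S_i\subseteq B_i$, or report that none exists.*

The factor $\frac43$ arose only from turning a set with a skeleton into a single cluster. We show that constantly many clusters avoid this loss.

▶ **Lemma 22.** *Let $1/\delta\ge24$ be an integer and let $q=\delta^{-2/\delta}$. Suppose that A has a skeleton at scale $\Delta$ and that $\Delta/4\le\mu(A)\le\Delta$. Then A can be partitioned into at most q whole sets of total radius at most $(1+17\delta)\mu(A)$.*

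**Proof.** The intervals $(\delta^{2i+2}\Delta,\delta^{2i}\Delta]$ for $0\le i<1/\delta$ are disjoint. So for one of them, say $(\delta^2\tau,\tau]$, the nodes with radius in it have total radius at most $\delta\mu(A)$. Call these nodes *medium*, and call the nodes of radius above $\tau$ *large*. Note that $\eta\le\delta^2\tau$.

Deleting the large nodes leaves a collection of subtrees Z. The sets $A_Z$, together with the sets $A_{\{v\}}$ for large v, partition A. There are at most $\mu(A)/\tau$ large nodes. Only large nodes are counted in $\sum_Z\mathrm{out}(Z)$, each at most once. Therefore
$$\sum_Z\mu^+(Z)+\sum_{v\text{ large}}r_v\le\mu(A)+2\eta\,\frac{\mu(A)}\tau\le(1+2\delta^2)\mu(A).\tag{8}$$
Let $\mathrm{med}(Z)$ be the total radius of the medium nodes of Z. Lemma 16(b) gives
$$\mathrm{rad}(A_Z)\le\mu^+(Z)+\mathrm{med}(Z)+15\delta^2\tau.\tag{9}$$

Suppose that no node is large. Since $\tau\le\Delta\le4\mu(A)$, (9) gives $\mathrm{rad}(A)\le(1+\delta+60\delta^2)\mu(A)$, and the partition $\{A\}$ suffices.

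Otherwise each Z is adjacent to a large node, and we distinguish two cases.

- If $\mu^+(Z)>\delta\tau$, keep $A_Z$ as a set of its own. By (9), its radius is at most $(1+15\delta)\mu^+(Z)+\mathrm{med}(Z)$.
- If $\mu^+(Z)\le\delta\tau$, choose a large node v adjacent to some $u\in Z$, and add $A_Z$ to $A_{\{v\}}$. By (S2), $d(c_u,c_v)\le r_u+r_v+3\eta$. Lemma 16(c) then gives $A_Z\subseteq B(c_v,r_v+2\delta\tau+24\eta)$.

By (S1), the last ball also contains $A_{\{v\}}$. The set formed around a large node v thus has radius at most $r_v+3\delta\tau\le(1+3\delta)r_v$, however many subtrees are added to it. By (8), the total radius is at most
$$(1+15\delta)(1+2\delta^2)\mu(A)+\delta\mu(A)\le(1+17\delta)\mu(A).$$

Each set accounts for more than $\delta\tau\ge\eta/\delta$ of the left side of (8), which is at most $2\Delta$. So there are at most $2\delta q\le q$ sets. Any empty ones are discarded. ◀

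▶ **Definition 23** (Fair Representational Clustering [6, 3]). *The set P is partitioned into groups $P_1,P_2,\dots$, and group $P_h$ has parameters $\alpha_h,\beta_h\in[0,1]$. The problem is k-MSR under the constraint that each cluster C satisfies $\alpha_h|C|\le|C\cap P_h|\le\beta_h|C|$ for all h.*

▶ **Lemma 24.** *This constraint is mergeable, and its assignment problem with m balls can be solved in $n^{O(m)}$ time for any number of groups.*

**Proof.** The inequalities add up under disjoint unions, which gives mergeability.

For the assignment problem, try all positive cluster sizes $n_1,\dots,n_m$ that sum to $|S|$, and build a flow network for each choice. Every point $p\in S\cap P_h$ supplies one unit and has an arc to a vertex $(i,h)$ whenever $p\in B_i$. The vertex $(i,h)$ has an arc to a vertex i, with lower bound $\lceil\alpha_hn_i\rceil$ and capacity $\lfloor\beta_hn_i\rfloor$. Vertex i demands $n_i$ units. The integral feasible flows are exactly the valid assignments with these sizes, and one can be found in polynomial time if it exists. ◀

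**Proof of Theorem 2.** Take $1/\delta=\lceil17/\epsilon\rceil$ and $q=\delta^{-2/\delta}$, and define L from q as before. Change Line 1 of Algorithm 3 so that it records, for each $m\le\min\{q,k\}$, a cheapest partition of S into m members of $\mathcal F$. This is found by solving the assignment problem for each of the at most $n^{2m}$ tuples of balls.

Consider a leaf u in the proof of Lemma 18. If $\mathrm{rad}(S_u)\le\mu(S_u)$, keep $S_u$ as one cluster. Otherwise $S_u$ has a skeleton at the scale $\Delta=2\Delta_u$ of its parent. We have $\mu(S_u)\ge\Delta/4$ by Corollary 17, and $\mu(S_u)\le\Delta$ because the parent is internal. Lemma 22 splits $S_u$ into at most q whole sets of total radius at most $(1+\epsilon)\mu(S_u)$. The new Line 1 records a partition with the same number of clusters and no larger cost.

Use these partitions in place of (7). All sets involved are whole, so there are still at most k in total. The rest of the proof gives cost at most $(1+2\epsilon)\mathrm{OPT}$ with probability at least $\frac12$. By Lemma 19, the algorithm uses $n^{(1/\epsilon)^{O(1/\epsilon)}}$ steps and assignment calls, each call with at most q balls. Repetition, Lemma 4, and rescaling $\epsilon$ give the PTAS. Lemma 24 gives the statement on fair clustering. ◀

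## 5 Hardness of Clustering with Mergeable Constraints

We use fair representation with *overlapping* groups, as permitted by Bera et al. [6]. We are given groups $G_1,\dots,G_m\subseteq P$, and each group must make up at least a $1/n$ fraction of every cluster. Equivalently, every cluster must meet every group. This constraint is mergeable and can be tested in polynomial time.

The reduction is from Set Splitting, which is NP-complete [16]. Its input is a nonempty set V with subsets $G_1,\dots,G_m$. It asks for a *splitting*, that is, a partition of V into two sets that both meet every $G_i$.

Let $P=V\cup\{a,a',b,b'\}$, and use the sets $G_i$ as groups. Let d be the shortest-path metric of the graph with the following edges:

- $a'a$, and $av$ for each $v\in V$, of length 2;
- $bb'$, and $vb$ for each $v\in V$, of length 1.

▶ **Lemma 25.** *We have $\mathrm{rad}(P)=4$. For every $V'\subseteq V$, the clusters $\{a,a'\}\cup V'$ and $\{b,b'\}\cup(V\setminus V')$ have total radius at most 3.*

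**Proof.** Both a and $a'$ are at distance at least 4 from $b'$. Every other point is at distance at least 4 from $a'$. Also $B(a,4)=P$. The two clusters lie in $B(a,2)$ and $B(b,1)$, respectively. ◀

**Proof of Theorem 3.** Let $k=2$. If a splitting exists, then $\mathrm{OPT}\le3$ by Lemma 25. An algorithm with factor below $\frac43$ then returns a clustering of cost less than 4, which must have two clusters. Conversely, any feasible clustering with two clusters restricts to a splitting of V. Such an algorithm therefore decides Set Splitting.

For the second claim, use the same metric. Choose $V'\subseteq V$ uniformly at random, and let $\mathcal F$ consist of P and the two clusters of Lemma 25. This family is mergeable, and a factor below $\frac43$ requires returning those two clusters.

Consider an algorithm making at most t tests, and fix its random bits. Follow the execution in which only P is reported to satisfy the constraint. Each tested set equals one of the two hidden clusters for at most one $V'$. The output is also correct for at most one $V'$. For every other $V'$, the algorithm follows this very execution and fails. Its success probability is thus at most $(t+1)/2^{n-4}$. ◀
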